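# On the semidefinite representability of quadratic inequalities for projectors onto convex cones and its applications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fréchet normal cone to the circular cone complementarity set has an explicit formula, which at the vertex describes all linear forms that are nonnegative on this set. We show that this description has no finite semidefinite counterpart at second order. For every circular cone of dimension at least three, the quadratic forms that are nonnegative on the complementarity set do not form a spectrahedral shadow. These forms are, up to a linear change of variables, the quadratic inequalities satisfied by the projector.

We prove this as part of a complete classification. For a closed convex cone in $\mathbb R^n$, these forms make up a spectrahedral shadow if and only if the cone is polyhedral and has dimension at most four modulo its lineality space. For closed convex sets and polynomials of degree at most two, the same holds with three in place of four. As an application, no fixed semidefinite system gives a no-gap second-order optimality test at the vertex of a circular cone complementarity constraint of dimension at least three, for objectives with zero gradient there. This holds even when the constraint map has a surjective derivative.

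**Key words:** circular cone, complementarity set, metric projection, spectrahedral shadow, second-order optimality condition

## 1. INTRODUCTION

Optimality conditions for programs with conic complementarity constraints depend on descriptions of the complementarity set. Ye and Zhou [1] computed its normal cones for the second-order cone, using the calm B-differentiability of the projector. Thinh [2] extended this differentiability property and the formula for the Fréchet normal cone to circular cones. Chen, Ye, Zhang and Zhou [3] obtained second-order tangent sets and second-order necessary conditions in the second-order cone case.

At the vertex, the first-order formula says that a linear form is nonnegative on the complementarity set exactly when its coefficients lie in a product of two circular cones. When the gradient of the objective vanishes, one needs the *quadratic* forms that are nonnegative on this set. The same forms describe all quadratic inequalities between a point and its projection. For the nonnegative orthant they are used in control theory, where Noori, Hu, Dullerud and Seiler [4] expressed them through copositive matrices. We ask when they form a spectrahedral shadow, that is, a set described by finitely many linear matrix inequalities with auxiliary variables.

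The closest earlier results concern forms that are nonnegative on a cone itself. For a circular cone they form a shadow in every dimension, by the S-lemma [5]. For the orthant they form a shadow up to dimension four, by Diananda [6]. Scheiderer [7] found the first convex semialgebraic sets that are not shadows. Bodirsky, Kummer and Thom [8] added the copositive cones of order at least five, and Nishijima [9] extended this to symmetric cones of rank at least five. These results answer our question for orthants and for symmetric cones of rank at least five. We know of no earlier answer for a nonpolyhedral circular cone.

In Section 3 we answer the question for all closed convex cones and, allowing terms of lower degree, for all closed convex sets. The answer is negative for every nonpolyhedral one. In Section 4 we apply this to programs with circular cone complementarity constraints.

Our strategy is due to Scheiderer [7]; see also Fawzi [10]. A semidefinite description yields sums of squares from a fixed space of functions, and one rescales these near a generic point. Here the relevant polynomials depend on two variables $t,s$ and are quadratic in $s$. Such a polynomial is a sum of squares if it is nonnegative on the whole plane [11]. We therefore work at a generic point of the *boundary* of the half-plane $s\ge0$. Fractional powers then appear, as they do in [8]. The new ingredients are a quartic for which no fractional power of $s$ helps, and its realization in every nonpolyhedral semialgebraic complementarity set.

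## 2. PRELIMINARIES

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with projector $\Pi_C$ and lineality space $\operatorname{lin}C$. We put
$$\kappa(C):=\dim C-\dim\operatorname{lin}C,$$
$$\Gamma_C:=\{(x,y)\mid x\in C,\ y^T(x'-x)\ge0\ \text{ for all }x'\in C\}.$$
The variational inequality for the projection gives
$$\Gamma_C=\{(\Pi_C(z),\Pi_C(z)-z)\mid z\in\mathbb R^n\}.\tag{2.1}$$
Thus $\Gamma_C$ is linearly isomorphic to the graph of $\Pi_C$. For a closed convex cone $K$ with dual cone $K^*$, it is the *complementarity set*
$$\Gamma_K=\{(x,y)\mid x\in K,\ y\in K^*,\ x^Ty=0\}.$$
The *circular cone* with angle $\theta\in(0,\pi/2)$ is
$$K_\theta:=\{(x_0,x_r)\in\mathbb R\times\mathbb R^{n-1}\mid x_0\tan\theta\ge\|x_r\|\}.$$
It is nonpolyhedral exactly when $n\ge3$.

A *spectrahedral shadow*, or simply a *shadow*, is a linear image of the solution set of an affine linear matrix inequality. Shadows are convex and semialgebraic. They are preserved by linear images and preimages, finite sums and intersections, closures and conic hulls. A shadow that is a closed cone can be written as $\pi(\mathbb S^N_+\cap L)$, where $\mathbb S^N_+$ is the positive semidefinite cone, $L$ is a subspace and $\pi$ is linear. See [12] for these facts, and [13] for the standard properties of semialgebraic sets.

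Let $\mathrm{COP}_k$ denote the cone of quadratic forms that are nonnegative on $\mathbb R^k_+$.

**Lemma 2.1** ([6] and [8, Corollary 3.18]). *The cone $\mathrm{COP}_k$ is a shadow if and only if $k\le4$.*

The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas [14]. Its second part is used in [7, 10].

**Lemma 2.2.** *Let $S=\pi(\mathbb S^N_+\cap L)$ be a cone of nonnegative functions on a set $U$. Then there are matrices $A_g,B_z\in\mathbb S^N_+$ such that*
$$g(z)=\operatorname{tr}(A_gB_z)\qquad(g\in S,\ z\in U).$$
*If $U$ and the functions in $S$ are semialgebraic, then there is a finite-dimensional space $V$ of semialgebraic functions on $U$ such that every $g\in S$ is a sum of squares of elements of $V$.*

*Proof.* Restrict all matrices to the range of a matrix of maximal rank in $\mathbb S^N_+\cap L$. We may then assume that $L$ contains a positive definite matrix; the original size can be restored by adding zeros. In this situation the dual cone of $\mathbb S^N_+\cap L$ is $\mathbb S^N_++L^\perp$.

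Hence, for each $z$, there is $B_z\succeq0$ with $\pi(A)(z)=\operatorname{tr}(AB_z)$ for all $A\in L$. Let $A_g$ be any preimage of $g$ in $\mathbb S^N_+\cap L$. In the semialgebraic case, choose $B_z$ semialgebraically in $z$. Since $g(z)=\|A_g^{1/2}B_z^{1/2}\|_F^2$, the entries of $B_z^{1/2}$ span a suitable $V$. □

We also need Puiseux's theorem with a parameter.

**Lemma 2.3.** *Let $I$ be an open interval and let $\varphi$ be semialgebraic on $I\times(0,1)$. For all but finitely many $\tau\in I$, there are integers $d\ge1$ and $M\ge0$, and a function $h$ analytic near the origin, such that*
$$\varphi(\tau+t,s)=s^{-M}h(t,s^{1/d})$$
*for small $|t|$ and small $s>0$.*

*Proof.* Outside a semialgebraic set of dimension at most one, $\varphi$ is continuous and is a root of a squarefree polynomial with coefficients in $\mathbb R[t,s]$. The closure of the exceptional set meets $s=0$ in finitely many points. For all but finitely many $\tau$, the leading coefficient and the discriminant are each a power of $s$ times a polynomial that does not vanish at $(\tau,0)$.

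Near such a point, $s^M\varphi$ satisfies, for some $M$, a monic equation with analytic coefficients whose discriminant is a power of $s$ times a unit. By the Abhyankar–Jung theorem [15], the roots of such an equation are analytic in $(t,s^{1/d})$ for some $d$. They are distinct for $s>0$, so the continuous function $s^M\varphi$ equals one of them. □

Curvature of $C$ can be read from the derivative of its projector.

**Proposition 2.4.** *Suppose that $C$ is semialgebraic and not polyhedral. Then there is an analytic semialgebraic arc $(x(t),y(t))\in\Gamma_C$, defined on an open interval, along which $x'(t)^Ty'(t)\ne0$.*

*Proof.* The semialgebraic map $\Pi_C$ is analytic on finitely many connected open sets with dense union. It is the gradient of $\frac12\|z\|^2-\frac12\operatorname{dist}(z,C)^2$, so its Jacobian $J$ is symmetric on these sets.

Suppose that $J^2\ne J$ at one of their points $z$. Choose $h$ with $h^T(J^2-J)h\ne0$, and put
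$$x(t):=\Pi_C(z+th),\qquad y(t):=x(t)-z-th.$$
By (2.1), this arc has the required properties for small $|t|$.

Suppose instead that $J^2=J$ on all these sets. The derivative $J_h$ of $J$ in a direction $h$ then satisfies $J_h=J_hJ+JJ_h$. Thus $u^TJ_hv=0$ when $u,v$ both lie in the range of $J$, or both lie in its kernel. The form $(h,u,v)\mapsto u^TJ_hv$ is a third derivative, so it is symmetric. Among any three eigenvectors of $J$, two have the same eigenvalue. Hence this form vanishes, and $\Pi_C$ is affine on each of the open sets.

By continuity, $\Pi_C$ agrees at every point with one of finitely many distinct affine maps. Choose finitely many hyperplanes that contain all points where two of these maps agree. On each component of their complement, $\Pi_C$ equals a single affine map. Therefore $C=\Pi_C(\mathbb R^n)$ is a finite union of polyhedra. Being closed and convex, it is polyhedral, which is a contradiction. □

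For an analytic arc in the complementarity set of a cone, $x(t_1)^Ty(t_2)$ is nonnegative and vanishes when $t_1=t_2$. Differentiation gives
$$(x')^Ty=x^Ty'=0,\qquad (x'')^Ty=x^Ty''=-(x')^Ty'\ge0.\tag{2.2}$$

## 3. SEMIDEFINITE REPRESENTABILITY OF THE QUADRATIC INEQUALITIES FOR A PROJECTOR

We state the classification first and then prove it through four lemmas.

**Definition 3.1.** For a subset $Z$ of a Euclidean space, $\mathcal P(Z)$ is the cone of quadratic forms that are nonnegative on $Z$. Similarly, $\widetilde{\mathcal P}(Z)$ is the cone of polynomials of degree at most two that are nonnegative on $Z$.

**Theorem 3.2.**

(i) *Let $K\subset\mathbb R^n$ be a closed convex cone. Then $\mathcal P(\Gamma_K)$ is a shadow if and only if $K$ is polyhedral and $\kappa(K)\le4$.*

(ii) *Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Then $\widetilde{\mathcal P}(\Gamma_C)$ is a shadow if and only if $C$ is polyhedral and $\kappa(C)\le3$.*

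Part (i) excludes every circular cone of dimension at least three. Part (ii) excludes, for example, the unit disc.

The nonpolyhedral case rests on the quadratic form
$$q(u,v,\sigma,\rho):=(u+v)^2+(\sigma-\rho)^2+2\rho^2-2u\sigma$$
and the quartic
$$p(t,s):=q(t,t^2,s,st)=t^2(1+t)^2-2ts+(1-2t+3t^2)s^2.$$

**Lemma 3.3.** *The polynomial $p$ is nonnegative on $\mathbb R\times[0,\infty)$. For no integer $d\ge1$ is it a sum of squares in $\mathbb R[t,s^{1/d},s^{-1/d}]$.*

*Proof.* We use the identity
$$(1+t)^2(1-2t+3t^2)=1+4t^3+3t^4.\tag{3.1}$$
The coefficient $1-2t+3t^2$ is always positive. For $t\le0$ and $s\ge0$, all three terms of $p$ are nonnegative. For $t\ge0$, the discriminant of $p$ with respect to $s$ is $-4t^5(4+3t)\le0$. This proves the first assertion. Identity (3.1) also gives
$$p\big(t,\,t(1+t)^2\big)=t^5(1+t)^2(4+3t).\tag{3.2}$$

Suppose that $p=\sum_ig_i^2$ in the stated ring. The monomials $t^js^r$ of $p$ satisfy $0\le r\le2$ and $2\le j+r\le4$. For either of the gradings $r$ and $j+r$, the terms of extreme degree in a sum of squares cannot cancel. Hence the monomials of every $g_i$ satisfy
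$$0\le r\le1,\qquad 1\le j+r\le2.$$
Since $j$ is an integer, $0<r<1$ forces $j=1$. Thus
$$g_i=h_i(t,s)+\sum_{0<r<1}c_{ir}\,ts^r,$$
where $h_i$ is an ordinary polynomial.

Substitute $s=t(1+t)^2$ and let $t\downarrow0$. By (3.2), $g_i=O(t^{5/2})$. In the expansion of $g_i$ in fractional powers of $t$, the coefficient of $t^{1+r}$ is exactly $c_{ir}$. Indeed, $h_i$ contributes only integer exponents, and $ts^{r'}$ contributes only exponents in $r'+\mathbb Z$. Since $1+r<5/2$, every $c_{ir}$ vanishes.

Consequently $p=\sum_ih_i^2$ is nonnegative on the whole plane. This contradicts (3.2) for small $t<0$. □

**Lemma 3.4.** *Let $S$ be a shadow in a finite-dimensional space of semialgebraic functions on $I\times(0,1)$, where $I$ is an open interval. Suppose that all members of $S$ are nonnegative. Then there is $\tau\in I$ for which no sequences $g_k\in S$, $c_k>0$ and $\varepsilon_k\downarrow0$ satisfy*
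$$c_k\,g_k(\tau+\varepsilon_kt,\varepsilon_ks)\to p(t,s)\quad\text{uniformly on }R:=[0,1]\times[1,2].\tag{3.3}$$

*Proof.* Apply Lemma 2.2 to the closed conic hull of $S$, and let $V$ be the resulting space. Choose $\tau$ so that Lemma 2.3 applies to a basis of $V$, with common $d$ and $M$. Near $(\tau,0)$, every $\varphi\in V$ then has a convergent expansion
$$\varphi(\tau+t,s)=\sum c_{jr}t^js^r,\qquad j\in\mathbb Z_{\ge0},\quad r\in\tfrac1d\mathbb Z,\quad r\ge-M.$$
For a nonzero expansion, call the least value of $j+r$ its *order*, and call the finite sum of the terms of that order its *initial form*.

Choose a basis $\varphi_1,\dots,\varphi_m$ of the space of these expansions that is adapted to the filtration by order. Its initial forms $\psi_1,\dots,\psi_m$ are then linearly independent. If $\nu_i$ is the order of $\varphi_i$, we have
$$\Psi_\varepsilon(t,s):=\big(\varepsilon^{-\nu_i}\varphi_i(\tau+\varepsilon t,\varepsilon s)\big)_{i=1}^m\ \longrightarrow\ \Psi(t,s):=(\psi_i(t,s))_{i=1}^m$$
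uniformly on $R$ as $\varepsilon\downarrow0$.

Suppose that (3.3) holds. For large $k$, its left side equals $\Psi_{\varepsilon_k}^TG_k\Psi_{\varepsilon_k}$ on $R$ for some $G_k\succeq0$. The matrices $W_k:=\int_R\Psi_{\varepsilon_k}\Psi_{\varepsilon_k}^T$ converge to a positive definite matrix, and $\operatorname{tr}(G_kW_k)\to\int_Rp$. Hence the $G_k$ are bounded.

A cluster point $G\succeq0$ satisfies $p=\Psi^TG\Psi$ on $R$, and therefore in $\mathbb R[t,s^{1/d},s^{-1/d}]$. This contradicts Lemma 3.3. □

We next realize $p$ as a limit of forms that are nonnegative on the entire complementarity set. The rescaling follows the classical idea of magnifying a convex body at a curved boundary point until it approaches a paraboloid [16].

**Lemma 3.5.** *Let $K$ be a closed convex cone and $e\in K^*$. Let $(x(t),y(t))$, $t\in I$, be an analytic arc in $\Gamma_K$ with $e^Tx(t)=1$ and $x'(t)^Ty'(t)\ne0$. For every $\tau\in I$, there are forms $q_\varepsilon\in\mathcal P(\Gamma_K)$, $\varepsilon>0$, such that:*

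(a) *$q_\varepsilon(x,y+ce)=q_\varepsilon(x,y)$ for all $x,y\in\mathbb R^n$ and $c\in\mathbb R$;*

(b) *$q_\varepsilon\big(x(\tau+\varepsilon t),\,\varepsilon s\,y(\tau+\varepsilon t)\big)\to p(t,s)$ uniformly on compact sets as $\varepsilon\downarrow0$.*

*Proof.* **Step 1: coordinates.** Put
$$a_0:=x(\tau),\qquad a_1:=x'(\tau),\qquad a_2:=\tfrac12x''(\tau),\qquad\gamma:=a_2^Ty(\tau).$$
By (2.2), $\gamma>0$. Define
$$b_0:=e,\qquad b_2:=\frac{y(\tau)}{\gamma},\qquad b_1:=-\frac{y'(\tau)-(a_2^Ty'(\tau))\,b_2}{2\gamma}.$$
Equations (2.2) and $e^Tx(t)=1$ give $a_i^Tb_j=\delta_{ij}$. For arbitrary $x,y\in\mathbb R^n$, set
$$x_i:=b_i^Tx,\qquad y_i:=a_i^Ty,\qquad\hat x:=x-\sum_{i=0}^2x_ia_i,\qquad\hat y:=y-\sum_{i=0}^2y_ib_i.$$
Then $x^Ty=\sum_ix_iy_i+\hat x^T\hat y$.

At the point of the arc with parameter $\tau+t$, Taylor's formula and (2.2) give
$$\begin{aligned}
&x_0=1,&&x_1=t+O(t^3),&&x_2=t^2+O(t^3),&&\hat x=O(t^3),\\
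&y_0=\gamma t^2+O(t^3),&&y_1=-2\gamma t+O(t^2),&&y_2=\gamma+O(t),&&\hat y=O(t^2).
\end{aligned}\tag{3.4}$$
The last estimate holds because $y(\tau)$ and $y'(\tau)$ lie in the span of $b_1,b_2$.

Define the linear map
$$T_\varepsilon(x,y):=\Big(x_0,\ \frac{x_1}{\varepsilon},\ \frac{x_2}{\varepsilon^2},\ \frac{y_2}{\gamma\varepsilon},\ -\frac{y_1}{2\gamma\varepsilon^2},\ \frac{\hat x}{\varepsilon^2},\ \frac{\hat y}{\varepsilon^2}\Big).$$
Adding a multiple of $e$ to $y$ changes only $y_0$, so it does not change $T_\varepsilon(x,y)$. By (3.4),
$$T_\varepsilon\big(x(\tau+\varepsilon t),\,\varepsilon s\,y(\tau+\varepsilon t)\big)\to(1,t,t^2,s,st,0,0)\tag{3.5}$$
uniformly on compact sets. We write points of the target space as $\zeta=(w,u,v,\sigma,\rho,\xi,\eta)$ and put $q(\zeta):=q(u,v,\sigma,\rho)$.

**Step 2: limits of complementary pairs.** We claim that $q(\zeta)\ge0$ whenever $\zeta$ is a limit of points $T_\varepsilon(x^\varepsilon,y^\varepsilon)$ with $(x^\varepsilon,y^\varepsilon)\in\Gamma_K$, along a sequence $\varepsilon\downarrow0$.

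Fix $t\in\mathbb R$. Since $x_0^\varepsilon=e^Tx^\varepsilon\ge0$ and $(x^\varepsilon)^Ty^\varepsilon=0$, for small $\varepsilon$ we have
$$(x^\varepsilon)^Ty(\tau+\varepsilon t)\ge0,\qquad\big(x^\varepsilon_0\,x(\tau+\varepsilon t)-x^\varepsilon\big)^Ty^\varepsilon\ge0.$$
In the second inequality the coefficient of $y_0^\varepsilon$ is zero. In both, the hatted components contribute $O(\varepsilon^4)$. Divide the first by $\gamma\varepsilon^2$ and the second by $\gamma\varepsilon^3$. By (3.4), in the limit we obtain
$$wt^2-2ut+v\ge0,\qquad\sigma(wt^2-v)-2\rho(wt-u)\ge0\qquad\text{for all }t\in\mathbb R.\tag{3.6}$$

If $u\sigma\le0$, then $q(\zeta)\ge0$ by the definition of $q$. Otherwise $u$ and $\sigma$ are nonzero. The first inequality in (3.6) then forces $w>0$, and by homogeneity we may take $w=1$. It also gives $v\ge u^2$.

The second inequality forces $\sigma>0$, and at $t=u$ it gives $v\le u^2$. Hence $v=u^2$. Its left side therefore attains the minimum zero at $t=u$, which yields $\rho=\sigma u$. Thus $q(\zeta)=p(u,\sigma)\ge0$ by Lemma 3.3.

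**Step 3: correction.** Let $\delta_\varepsilon$ be the least nonnegative number such that $q(\zeta)+\delta_\varepsilon\|\zeta\|^2\ge0$ on the cone $T_\varepsilon(\Gamma_K)$. Step 2 and the compactness of the unit sphere give $\delta_\varepsilon\to0$. The forms
$$q_\varepsilon(x,y):=q(T_\varepsilon(x,y))+\delta_\varepsilon\|T_\varepsilon(x,y)\|^2$$
belong to $\mathcal P(\Gamma_K)$ and satisfy (a). Property (b) follows from (3.5). □

The last lemma treats polyhedral cones. The normalization in its proof is the one used to prove lower semicontinuity of the positive semidefinite rank [17].

**Lemma 3.6.** *Let $K\subset\mathbb R^k$ be a pointed polyhedral cone with nonempty interior, where $k\ge5$. Then $\mathcal P(K)$ is not a shadow.*

*Proof.* Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_k=K$ with $\dim F_i=i$, and vectors $e_i\in F_i\setminus F_{i-1}$. Use these vectors as a basis, so that $\mathbb R^k_+\subset K$. Put
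$$K_\varepsilon:=\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-k})K\supset\mathbb R^k_+.$$
A functional exposing $F_{i-1}$ vanishes on $e_1,\dots,e_{i-1}$ and is positive on $e_i$. It shows that $z_i\ge-O(\varepsilon)\|z\|$ for $z\in K_\varepsilon$. Hence every form that is positive on $\mathbb R^k_+\setminus\{0\}$ belongs to $\mathcal P(K_\varepsilon)$ for small $\varepsilon$.

Choose such forms $g_1,g_2,\dots$ with $\sum_i\|g_i\|<\infty$ whose positive multiples are dense in $\mathrm{COP}_k$. Let $z^1,z^2,\dots$ be dense in $\mathbb R^k_+$.

Suppose that $\mathcal P(K)$ is a shadow. The cones $\mathcal P(K_\varepsilon)$ are linearly isomorphic to it, so they have representations of a common size $N$. For each $m$, one of them contains $g_1,\dots,g_m$. Lemma 2.2 then gives $A_i^m,B_j^m\in\mathbb S^N_+$ with
$$g_i(z^j)=\operatorname{tr}(A_i^mB_j^m)\qquad(i\le m,\ j\ge1).$$
Put $H:=(\sum_{i\le m}A_i^m)^{1/2}$. Replace $A_i^m$ by $H^\dagger A_i^mH^\dagger$ and $B_j^m$ by $HB_j^mH$, where $H^\dagger$ is the pseudoinverse. The traces above are unchanged, because the range of $H$ contains that of every $A_i^m$. After this replacement,
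$$A_i^m\preceq I,\qquad\operatorname{tr}B_j^m=\sum_{i\le m}g_i(z^j)\le\sum_{i\ge1}g_i(z^j)<\infty.$$
A diagonal subsequence gives $A_i,B_j\succeq0$ with $g_i(z^j)=\operatorname{tr}(A_iB_j)$ for all $i,j$.

Consider the quadratic forms $g$ for which some $A\succeq0$ satisfies $g(z^j)=\operatorname{tr}(AB_j)$ for all $j$. These equations define a linear subspace of pairs $(g,A)$, so the forms make up a shadow. It lies in $\mathrm{COP}_k$ and contains all positive multiples of the $g_i$. Its closure is therefore $\mathrm{COP}_k$, contrary to Lemma 2.1. □

*Proof of Theorem 3.2.* We treat both parts together, writing $C=K$ in (i). Let $P$ denote $\mathcal P(\Gamma_K)$ in (i) and $\widetilde{\mathcal P}(\Gamma_C)$ in (ii). Put $k:=\kappa(C)$ in (i) and $k:=\kappa(C)+1$ in (ii). There are four cases.

**Case 1: $C$ is not semialgebraic.** Suppose that $P$ is a shadow. Then
$$Z:=\{x\mid g(x,0)\ge0\text{ for all }g\in P\}$$
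is semialgebraic. In (ii), the polynomials $\|x-\bar x\|^2-r^2$, with $\bar x\notin C$ and $r>0$ small, show that $Z=C$.

In (i), use the forms $c\|x\|^2-(\bar x^Tx)^2$, where $\bar x\notin K\cup(-K)$ is a unit vector and $c<1$ is close to $1$. They show that $Z=K\cup(-K)$. For $e$ in the relative interior of $K^*$, we then have $K=Z\cap\{x\mid e^Tx\ge0\}$. In both parts $C$ is semialgebraic, a contradiction.

**Case 2: $C$ is semialgebraic and not polyhedral.** Take the arc from Proposition 2.4.

In (i), equations (2.2) give $x(t_0)^Ty(t_1)>0$ for distinct, sufficiently close $t_0,t_1$. Put $e:=y(t_1)$, shrink the interval around $t_0$, and divide $x(t)$ by $e^Tx(t)>0$. Since $x^Ty'=0$, the product $(x')^Ty'$ remains nonzero. Thus Lemma 3.5 applies.

In (ii), apply Lemma 3.5 to the closed cone generated by $\{1\}\times C$, with $e=(1,0)$. The map
$$(x,y)\mapsto\big((1,x),(-x^Ty,y)\big)$$
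sends $\Gamma_C$ into the complementarity set of this cone, and it preserves $(x')^Ty'$ along the arc. By property (a), composing $q_\varepsilon$ with this map gives $q_\varepsilon((1,x),(0,y))$. This polynomial has degree at most two, so it belongs to $P$.

In either part, suppose that $P$ is a shadow, and let $I$ be the interval of the arc. The functions
$$(t,s)\mapsto g(x(t),s\,y(t)),\qquad g\in P,$$
then form a shadow of nonnegative semialgebraic functions on $I\times(0,1)$. By property (b), the convergence (3.3) occurs at every $\tau\in I$. This contradicts Lemma 3.4.

For the remaining cases, make an orthogonal change of variables, together with a translation in (ii), so that
$$C=C_0\times\mathbb R^l\times\{0\}.$$
Here $C_0\subset\mathbb R^{\kappa(C)}$ has nonempty interior and contains no line. Up to the order of coordinates, $\Gamma_C=\Gamma_{C_0}\times E$ for a subspace $E$.

**Case 3: $C$ is polyhedral and $k\ge5$.** Restrict the members of $P$ to $y=0$ and to the variables of $C_0$. This linear map sends $P$ onto $\mathcal P(C_0)$ in (i), and onto $\widetilde{\mathcal P}(C_0)$ in (ii). Homogenization identifies the latter with the forms that are nonnegative on the closed cone generated by $\{1\}\times C_0$. In both parts, Lemma 3.6 shows that the image is not a shadow. Hence $P$ is not a shadow.

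**Case 4: $C$ is polyhedral and $k\le4$.** The set $\Gamma_{C_0}$ is the union of the polyhedra $F\times(-N_F)$, where $F$ is a nonempty face of $C_0$ and $N_F$ is its normal cone. Each has dimension $\kappa(C)$. After homogenization in (ii), we obtain finitely many polyhedral cones of dimension $k$.

By Carathéodory's theorem, each of these is a finite union of linear images of $\mathbb R^4_+$. Thus $P$ is a finite intersection of linear preimages of $\mathcal P(\mathbb R^4_+\times E)$.

Take a form in this last cone, add a small positive definite form, and complete the square in the variables of $E$. The result is a positive semidefinite form plus a member of $\mathrm{COP}_4$. Hence $\mathcal P(\mathbb R^4_+\times E)$ is the closure of the sum of these two cones. It is a shadow by Lemma 2.1, and so is $P$. □

**Remark 3.7.** The obstruction already occurs in eight dimensions. Consider the polynomials
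$$t^4+3t^2s^2+a(t)+b(t)s+c(t)s^2,\qquad\deg a\le3,\quad\deg b\le1,\quad\deg c\le1,$$
that are nonnegative on $\mathbb R\times[0,\infty)$. They form a closed convex semialgebraic subset of $\mathbb R^8$. It contains $\varepsilon^4p((t-\tau)/\varepsilon,s/\varepsilon)$ for all $\tau\in\mathbb R$ and $\varepsilon>0$. By Lemma 3.4 it is not a shadow. For comparison, a compact base of $\mathrm{COP}_5$ has dimension 14.

## 4. APPLICATION

We return to the circular cone $K_\theta\subset\mathbb R^n$, with $n\ge3$. Write
$$\Gamma:=\Gamma_{K_\theta},\qquad D:=\operatorname{diag}(\tan^2\theta,-1,\dots,-1).$$
By [2, Theorem 4.1], the linear forms that are nonnegative on $\Gamma$ make up the shadow $K_\theta^*\times K_\theta$. Quadratic forms have an exact description by a one-parameter family of matrix inequalities, and no finite system can replace it.

**Theorem 4.1.** *Let $A,B,G$ be $n\times n$ matrices, with $A$ and $G$ symmetric. The form $x^TAx+2x^TBy+y^TGy$ belongs to $\mathcal P(\Gamma)$ if and only if the following conditions hold:*

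(a) *$A\succeq\alpha D$ and $G\succeq\beta D^{-1}$ for some $\alpha,\beta\ge0$;*

(b) *for every $s>0$ there is $\lambda(s)\in\mathbb R$ such that*
$$A+s(BD+DB^T)+s^2DGD\succeq\lambda(s)D.\tag{4.1}$$

*Moreover, for no integer $m\ge2$ do the forms of degree $m$ that are nonnegative on $\Gamma$ make up a shadow.*

*Proof.* By [2, Proposition 2.2], $\Gamma$ is the union of $K_\theta\times\{0\}$, $\{0\}\times K_\theta^*$ and the pairs $(x,sDx)$ with $x\in\operatorname{bd}K_\theta$ and $s>0$. Up to sign, the sets $K_\theta$, $K_\theta^*$ and $\operatorname{bd}K_\theta$ are given by $x^TDx\ge0$, $y^TD^{-1}y\ge0$ and $x^TDx=0$, respectively.

For indefinite $D$, the homogeneous S-lemma states that $x^TMx\ge0$ on $\{x^TDx\ge0\}$ exactly when $M\succeq\lambda D$ for some $\lambda\ge0$. Its equality version states the same for $\{x^TDx=0\}$, with $\lambda\in\mathbb R$; see [5, 18]. These two statements give (a) and (b).

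Finally, $x_0+y_0>0$ on $\Gamma\setminus\{0\}$. Hence $\mathcal P(\Gamma)$ is the preimage of the cone of nonnegative forms of degree $m$ under the linear map $g\mapsto(x_0+y_0)^{m-2}g$. Theorem 3.2(i) gives the last assertion. □

Now consider the mathematical program with a circular cone complementarity constraint
$$\min f(z)\quad\text{subject to}\quad F(z)\in\Gamma,\tag{MPCCC}$$
where $F:\mathbb R^N\to\mathbb R^{2n}$ is continuously differentiable. We impose the surjectivity assumption of [2, Theorem 4.3].

**Theorem 4.2.** *Suppose that $F(\bar z)=0$ and that $\nabla F(\bar z)$ is surjective. Put $T:=\{h\mid\nabla F(\bar z)h\in\Gamma\}$. Consider the $C^2$ objectives $f$ with $\nabla f(\bar z)=0$, and let $S$ be any shadow of symmetric $N\times N$ matrices.*

(i) *Suppose that $\nabla^2f(\bar z)\in S$ is sufficient for local optimality of $\bar z$ for all these objectives. Then the test fails for one of them that has quadratic growth at $\bar z$ on the feasible set.*

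(ii) *Suppose that $\nabla^2f(\bar z)\in S$ is necessary for local optimality of $\bar z$ for all these objectives. Then the test is passed by one of them that satisfies $h^T\nabla^2f(\bar z)h<0$ for some $h\in T$, so that $\bar z$ is not locally optimal.*

*Proof.* By [19, Exercise 6.7], $T$ is the tangent cone to the feasible set at $\bar z$. Let $\mathcal P^+(T)$ be the set of forms that are positive on $T\setminus\{0\}$. Since $\nabla f(\bar z)=0$, Taylor's formula shows that $\nabla^2f(\bar z)\in\mathcal P(T)$ is necessary for local optimality. It also shows that $\nabla^2f(\bar z)\in\mathcal P^+(T)$ implies quadratic growth.

Surjectivity gives $\nabla F(\bar z)T=\Gamma$. Hence $\mathcal P(\Gamma)$ is the preimage of $\mathcal P(T)$ under $g\mapsto g\circ\nabla F(\bar z)$. By Theorem 3.2, $\mathcal P(T)$ is not a shadow. Since it is the closure of $\mathcal P^+(T)$, no shadow satisfies
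$$\mathcal P^+(T)\subset S\subset\mathcal P(T).$$
Every symmetric matrix is the Hessian of a quadratic objective with zero gradient at $\bar z$. In (i) the second inclusion therefore holds, so the first fails. In (ii) the first holds, so the second fails. □

In particular, part (i) applies to sum-of-squares certificates of any fixed degree for a fixed polynomial description of $T$, because the forms they certify make up a shadow. We end with an explicit instance of the obstruction.

**Example 4.3.** Let $n=3$ and $\theta=\pi/4$. Consider the minimization over $\Gamma$ of
$$f(x,y)=(x_0-x_1+x_2)^2+(y_0-y_1+y_2)^2+2y_2^2-2x_2(y_0-y_1).$$
This form is nonnegative when $x_2=0$ or $y=0$. Every other point of $\Gamma$ is a positive multiple of $(x(t),sDx(t))$, where $x(t)=(1+t^2,1-t^2,2t)$ and $s>0$. At this point $f=4p(t,s)\ge0$. Thus the origin is a global solution.

However, the multiplier $\lambda(s)$ in (4.1) cannot be a polynomial in $s^{1/d}$ for any $d$. Otherwise, substituting $s=\omega^{2d}$ would make the difference of the two sides of (4.1) a polynomial matrix that is positive semidefinite for all real $\omega$. Such a matrix has the form $H(\omega)^TH(\omega)$ with $H$ polynomial [11]. Since $x(t)^TDx(t)=0$, we would obtain
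$$4p(t,\omega^{2d})=\|H(\omega)x(t)\|^2,$$
contrary to Lemma 3.3.

## 5. CONCLUSION

We have determined all closed convex cones, and all closed convex sets, in $\mathbb R^n$ for which the quadratic inequalities satisfied by the projector have a finite semidefinite description. Only polyhedral ones of small dimension modulo lineality qualify. For circular cones of dimension at least three, degree one is the only positive degree in which the forms nonnegative on the complementarity set admit such a description.

Our arguments concern exact descriptions. They do not determine how large a semidefinite system must be to approximate $\mathcal P(\Gamma)$ to a prescribed accuracy.
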